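# On the Query Complexity of Anytime Subset Selection with General Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime algorithm for subset selection should turn more evaluations into better solutions. We determine how well this can be done when the objective is monotone with submodularity ratio at least a known $\alpha>0$, and the cost is an arbitrary known monotone function. Only evaluations of the objective are counted, and other computation may be exponential. For every constraint and every number of evaluations, the best worst-case expected approximation ratio is governed by one obstruction: a good solution that each single query is unlikely to notice. This characterization is tight up to an additive $\epsilon$ in the ratio and a polynomial factor in the number of evaluations, and one anytime algorithm attains it. Up to the same losses, finding a solution is no harder than estimating the optimum, and quantum queries give at most a quadratic speedup. As an application, for fixed $\alpha,\epsilon$ and a large number $n$ of items, beating the ratio $1-e^{-\alpha}$ by $\epsilon$ under linear costs takes $2^{\Theta(\epsilon^2n)}$ evaluations in the worst case.

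## 1 Introduction

Subset selection asks for a set $X$ that maximizes a monotone objective $f$ subject to $c(X)\le B$. The quality attainable with a limited number of evaluations of $f$ has been studied one type of constraint at a time.

**Cardinality constraints:** For submodular $f$, the greedy ratio $1-1/e$ [Nemhauser *et al.*, 1978] is optimal with polynomially many evaluations. Nemhauser and Wolsey [1978] proved this, and also determined what partial enumeration adds when the size bound $k$ is fixed. When $k=\delta n$, the ratio $1-(1-\delta)^{1/\delta}$ is attainable [Feldman *et al.*, 2011; Filmus *et al.*, 2025]. With submodularity ratio $\alpha$, the worst-case threshold is $1-e^{-\alpha}$ [Harshaw *et al.*, 2019; Pedramfar and Aggarwal, 2027].

**Linear and routing costs:** For submodular $f$, linear costs still allow $1-1/e$ [Sviridenko, 2004]. Routing costs allow a logarithmic approximation in polynomial time [Belgi and Nutov, 2026].

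**Monotone costs:** Zhang and Vorobeychik [2016] analyzed a greedy algorithm against the optimum for a reduced budget. Qian *et al.* [2017] extended the guarantee to $\frac{\alpha}{2}(1-e^{-\alpha})$ and proved it for POMC, an anytime algorithm designed to benefit from additional time. Later work improved the running time [Bian *et al.*, 2020] and, for linear costs, the constant [Liu and Qian, 2025]. These guarantees do not grow as the algorithm keeps running.

This leaves open the question behind POMC: for a given cost function, how much quality can $q$ evaluations buy? The usual upper bound on quality hides a good solution inside an objective that rarely differs from a fixed poor one [Nemhauser and Wolsey, 1978; Feige *et al.*, 2011; Vondrák, 2013]. We prove that this argument is complete.

- For **every known monotone cost**, if no solution can be hidden at a given ratio, then an algorithm attains that ratio up to $\epsilon$ (**Theorem 1**).
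- Its anytime version matches every algorithm at every number of evaluations, up to $\epsilon$ in the ratio and a polynomial factor in evaluations (**Theorem 2**). This gives reductions from search to estimation, and from quantum to classical queries, for all such constraints (**Corollary 1**).
- We compute the price of beating the polynomial-query threshold, up to constants in the exponent. We do so for cardinality constraints of density at most $\alpha/2$ (**Theorem 3**) and for the worst linear cost (**Theorem 4**). At fixed density, the exponent is quadratic in a small improvement $\epsilon$, whereas guessing $\Theta(\epsilon k)$ optimal items has an exponent at least linear in $\epsilon$.

The combination of minimax duality and multiplicative weights comes from learning theory. The closest precedents are exploration by optimization [Lattimore and Szepesvári, 2020], the characterization of decision making over convex classes with noisy feedback [Foster *et al.*, 2022], and the characterization of statistical queries [Feldman, 2017]. An exact value oracle can leak information through arbitrarily small differences. We close this gap by adding a small concave term, a device also used by Vondrák [2013]. Section 6 borrows posterior sampling from Russo and Van Roy [2016].

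## 2 Preliminaries

**The General Problem.** Let $V$ be a set of $n$ items, and write $f(v\mid X)=f(X\cup\{v\})-f(X)$.

**Definition 1** (Objective Class)**.** *For $\alpha\in(0,1]$, the class $\mathcal C_\alpha$ consists of the monotone functions $f$ with $f(\emptyset)=0$ and $f(v\mid X)\ge\alpha f(v\mid Y)$ for all $X\subseteq Y$ and $v\notin Y$.*

These are the functions with submodularity ratio at least $\alpha$ in the sense of Qian *et al.* [2017]. The class is a polyhedral cone containing $\mathcal C_1$, the monotone submodular functions. It is closed under $f\mapsto\min\{f,1\}$, since the new marginal gains are $\min\{f(v\mid X),(1-f(X))^+\}$. Telescoping gives

$$\alpha\big(f(X\cup Y)-f(X)\big)\le\sum_{v\in Y}f(v\mid X).\tag{1}$$

Fix a monotone cost $c$ and a budget $B$. Let $\mathcal F=\{X\ne\emptyset: c(X)\le B\}$, assumed nonempty, and let $\mathrm{OPT}(f)=\max_{X\in\mathcal F}f(X)$. We assume nothing about the curvature or submodularity ratio of $c$, and we compare with the optimum for the full budget.

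**The Model.** An algorithm knows $c$, $B$ and $\alpha$. It may evaluate $f$ exactly on any set, and must output a feasible set.

**Definition 2** (Optimal Anytime Curve)**.** *$\rho^*(q)$ is the supremum of all $r$ for which some randomized algorithm with at most $q$ evaluations outputs $X$ with $\mathbb E[f(X)]\ge r\cdot\mathrm{OPT}(f)$ for every $f\in\mathcal C_\alpha$.*

## 3 Hiding Families

We first isolate the standard lower bound argument. The definition mentions only one query at a time.

**Definition 3** (Hiding Family)**.** *A hiding family of level $T\ge1$ consists of a function $f_0\in\mathcal C_\alpha$ and a finitely supported random pair $(O,g)\in\mathcal F\times\mathcal C_\alpha$, such that $g(O)\ge1$ always and*

$$\Pr[g(S)\ne f_0(S)]\le 1/T\qquad\text{for every }S\subseteq V.$$

*Let $\beta(T)$ be the infimum of $\mathrm{OPT}(f_0)$ over these families.*

The function $\beta$ is nondecreasing. Taking $g=f_0=\min\{|S|,1\}$ shows that $\beta(T)\le1$.

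**Lemma 1.** *For all $q$ and $T$, $\rho^*(q)\le\beta(T)+(q+1)/T$.*

*Proof.* Take a hiding family, fix the random bits of an algorithm, and run it on $f_0$. With probability at least $1-(q+1)/T$, the function $g$ agrees with $f_0$ on all queries and on the output. In that case the run on $g$ has the same output, and its ratio is at most $\mathrm{OPT}(f_0)$. Otherwise its ratio is at most 1. Averaging proves the lemma. □

Approximate agreement is almost as good as exact agreement. Fix $\epsilon\in(0,1]$ and put $\tau=\epsilon/(2n^2)$.

**Lemma 2.** *Suppose that $f_0$ and $(O,g)$ satisfy Definition 3 with the last condition weakened to $\Pr[|g(S)-f_0(S)|>\tau]\le1/T$. Then $\beta(T)\le\mathrm{OPT}(f_0)+\epsilon$.*

*Proof.* Let $h(S)=1-(1-|S|/n)^2$. Its marginal gains are at least $1/n^2$, and they fall by $2/n^2$ whenever the set grows by one item.

For each $g$, let $e_g(S)=f_0(S)-g(S)$ if this difference has absolute value at most $\tau$, and let $e_g(S)=0$ otherwise. Put $w_g=\epsilon h+e_g$. Then $w_g(\emptyset)=0$, and every marginal gain of a new item is at least $\epsilon/n^2-2\tau=0$. For $X\subsetneq Y$ and $v\notin Y$,

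$$w_g(v\mid X)-w_g(v\mid Y)\ge2\epsilon/n^2-4\tau=0.$$

Hence $w_g\in\mathcal C_1$, so $g'=g+w_g$ lies in $\mathcal C_\alpha$ and has $g'(O)\ge1$. It equals $f_0'=f_0+\epsilon h$ wherever $|g-f_0|\le\tau$. Thus $f_0'$ and $(O,g')$ form a hiding family of level $T$, and $\mathrm{OPT}(f_0')\le\mathrm{OPT}(f_0)+\epsilon$. □

## 4 The SBT Approach

Selection By Tests (SBT) keeps a weight for each feasible set. In each generation, one shared batch of evaluations gives every feasible set a score, and weights grow with the scores. The tests are chosen so that either a good solution is produced or the optimal set outscores the weighted average.

SBT guesses the optimal value, rescales it to 1 and truncates the objective. If $O$ is optimal, the resulting function lies in the nonempty polytope

$$\mathcal K_O=\{f\in\mathcal C_\alpha: f(O)=f(V)=1\}.$$

**Definition 4** (Design)**.** *For an integer $T\ge1$, a design consists of a distribution $\xi$ on $\mathcal F$, a distribution $\mu$ on $2^V$, and numbers $\phi_O(S),b_O$ for $O\in\mathcal F$ and $S\subseteq V$, such that*

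$$\sum_S|\phi_O(S)|\le1,\qquad|\phi_O(S)|\le2T\mu(S),\qquad|b_O|\le1.$$

*The score of $O$ is $\sigma_O(f)=\sum_S\phi_O(S)f(S)-b_O$.*

Given a distribution $\nu$ on $\mathcal F$, the *value* of a design is

$$\min_{O\in\mathcal F,\ f\in\mathcal K_O}\Big\{\mathbb E_{X\sim\xi}[f(X)]+\frac2\tau\Big(\sigma_O(f)-\sum_{O'}\nu(O')\sigma_{O'}(f)\Big)\Big\}.\tag{2}$$

A design of maximum value can be found without evaluating the objective. Dualizing each inner minimization gives a linear program with $2^{O(n)}$ variables and constraints.

**Algorithm 1** SBT

**Input:** an oracle for $f\in\mathcal C_\alpha$, a monotone cost $c$, a budget $B$

**Parameters:** $\alpha$, $\epsilon$ and an integer $T\ge1$

**Process:**

1. Let $M$ be the largest value of a feasible singleton. If $M=0$, return any feasible set.
2. Let $\eta=\epsilon\tau/12$ and $R=\lceil n/\eta^2\rceil$.
3. For each $G=M(1+\epsilon)^i\le nM/\alpha$, $i=0,1,\dots$, put $\bar f=\min\{f/G,1\}$ and $w(O)=1$ for all $O\in\mathcal F$. Then repeat $R$ times:
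   - Let $\nu$ be proportional to $w$, and compute a design maximizing Eq. (2).
   - Independently draw $X\sim\xi$ and $S_1,\dots,S_{2T}\sim\mu$, and evaluate them.
   - For each $O$, multiply $w(O)$ by $e^{\eta\hat\sigma_O}$, where $\hat\sigma_O=\sum_{j=1}^{2T}\frac{\phi_O(S_j)\bar f(S_j)}{2T\mu(S_j)}-b_O$.
4. Return the best $X$ drawn.

The *anytime version* runs Algorithm 1 with $T=1,2,4,\dots$ and keeps the best solution found.

## 5 Approximation Guarantee of SBT

The key step is Lemma 3. Against any distribution of objectives, either a few queries expose most of them, or those that remain form an approximate hiding family.

**Lemma 3.** *For every $\nu$, some design has value at least $\beta(T)-\epsilon$.*

*Proof.* Designs form a compact convex set. The expression in Eq. (2) is affine in the design and, separately, in $f$, so only the finitely many vertices of the polytopes $\mathcal K_O$ matter. By the minimax theorem, it suffices to answer each finitely supported distribution of pairs $(O,f)$ by a design with average payoff at least $\beta(T)-\epsilon$.

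Let $\lambda$ be the law of $O$, and put $f_O=\mathbb E[f\mid O]$ and $f_0=\mathbb E[f]$. By convexity, $f_O\in\mathcal K_O$ and $f_0\in\mathcal C_\alpha$, and $f_0$ takes values in $[0,1]$. We always choose $b_O=\sum_S\phi_O(S)f_0(S)$. Then every score vanishes at $f_0$, and the average payoff is

$$\mathbb E_{X\sim\xi}[f_0(X)]+\frac2\tau\sum_O\lambda(O)\sum_S\phi_O(S)\big(f_O(S)-f_0(S)\big).\tag{3}$$

Say that $S$ *exposes* $O$ if $|f_O(S)-f_0(S)|>\tau$. While some $S$ exposes unassigned sets $O$ of total $\lambda$-mass above $1/(2T)$, choose this $S$ and assign those sets to it. Fewer than $2T$ sets $S$ are chosen.

**[The assigned mass is at least 1/2.]** Let $\mu$ be uniform on the chosen sets. If $O$ is assigned to $S$, let $\phi_O(S)$ be the sign of $f_O(S)-f_0(S)$. Set all other coefficients to zero. With any $\xi$, this is a design, and Eq. (3) is at least $1\ge\beta(T)$.

**[The assigned mass is below 1/2.]** Condition $\lambda$ on the unassigned sets. Every $S$ now exposes $O$ with probability at most $1/T$. Lemma 2, applied to $(O,f_O)$, gives $\mathrm{OPT}(f_0)\ge\beta(T)-\epsilon$. Take $\phi=0$, and let $\xi$ be concentrated on an optimal solution for $f_0$. □

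**Theorem 1.** *For every monotone cost, every budget and every $f\in\mathcal C_\alpha$, Algorithm 1 returns a feasible $X$ with*

$$\mathbb E[f(X)]\ge(\beta(T)-3\epsilon)\cdot\mathrm{OPT}(f).$$

*It uses $O(Tn^5\epsilon^{-5}\log(2n/\alpha))$ evaluations, which can be made in $O(n^5\epsilon^{-4})$ parallel rounds.*

*Proof.* The counts follow from $R=O(n^5\epsilon^{-4})$, with the guesses $G$ run in parallel.

Let $O^*$ be optimal. Its singletons are feasible, so Eq. (1) gives $M\le\mathrm{OPT}(f)\le nM/\alpha$. We may assume $M>0$. Consider the guess with $\mathrm{OPT}(f)/(1+\epsilon)<G\le\mathrm{OPT}(f)$. For this guess, $\bar f\in\mathcal K_{O^*}$.

Condition on the start of a generation. Write $\sigma_O=\sigma_O(\bar f)\in[-2,2]$ and $\bar\sigma=\sum_O\nu(O)\sigma_O$. The estimate $\hat\sigma_O$ is unbiased. Each of its $2T$ independent summands $Z$ satisfies $|Z|\le1$ and $\mathbb E[Z^2]\le\mathbb E|Z|\le1/(2T)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

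$$\mathbb E[e^{\eta\hat\sigma_O}]\le e^{\eta\sigma_O+\eta^2}\le e^{\eta^2}(1+\eta\sigma_O+4\eta^2).$$

Let $W=\sum_Ow(O)$. By Jensen's inequality, the expected increase of $\ln W$ in this generation is at most $\eta\bar\sigma+5\eta^2$.

Initially $\ln W\le n$, and finally $\ln W\ge\ln w(O^*)=\eta\sum_{i=1}^R\hat\sigma^{(i)}_{O^*}$. Therefore

$$\frac1R\sum_{i=1}^R\mathbb E\big[\sigma^{(i)}_{O^*}-\bar\sigma^{(i)}\big]\le\frac n{\eta R}+5\eta\le\frac{\epsilon\tau}2.$$

Apply Lemma 3 to $(O^*,\bar f)$ in each generation and average. The sampled solutions have average expected $\bar f$-value at least $\beta(T)-2\epsilon$. Since $f\ge G\bar f$, the theorem follows. □

Together with Lemma 1, this determines the optimal anytime curve up to the stated losses.

**Theorem 2.** *There is $P=O(n^5\epsilon^{-6}\log(2n/\alpha))$ such that, for every monotone cost, every budget, every $f\in\mathcal C_\alpha$ and every integer $q\ge1$, the anytime version of SBT holds after $Pq$ evaluations a feasible $X$ with*

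$$\mathbb E[f(X)]\ge\big(\beta(2q/\epsilon)-3\epsilon\big)\,\mathrm{OPT}(f)\ge\big(\rho^*(q)-4\epsilon\big)\,\mathrm{OPT}(f).$$

*Proof.* Let $T$ be the first power of two that is at least $2q/\epsilon$. The runs up to $T$ finish within $Pq$ evaluations. Theorem 1 gives the first inequality, and Lemma 1 gives the second. □

Hiding families also defeat algorithms that have an easier task or stronger queries. Theorem 1 turns this into two reductions.

**Corollary 1.** *Fix a monotone cost, a budget and $r\in(0,1)$.*

*(a) Suppose that $q\ge1$ evaluations distinguish $\mathrm{OPT}(f)\le r$ from $\mathrm{OPT}(f)\ge1$ on $\mathcal C_\alpha$, with success probability $2/3$. Then $O(Pq)$ evaluations find a solution with expected ratio at least $r-3\epsilon$.*

*(b) Suppose that a quantum algorithm with $q\ge1$ value queries has expected ratio at least $r$ on $\mathcal C_\alpha$. Then $O(Pq^2/\epsilon)$ classical evaluations give expected ratio at least $r-4\epsilon$.*

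*Proof.* (a) Let $T=3q+1$. In a hiding family of level $T$, the acceptance probabilities on $f_0$ and on the random $g$ differ by at most $q/T<1/3$. Hence $\beta(T)\ge r$, and Theorem 1 applies.

(b) We use the hybrid bound of Bennett *et al.* [1997]. Changing an oracle on a set $D$ of queries moves the final state by at most $2\sum_{i\le q}\sqrt{m_i(D)}$. Here $m_i(D)$ is the probability that query $i$ of the original run, if measured, lies in $D$.

For a hiding family and $D=\{S:g(S)\ne f_0(S)\}$, we have $\mathbb E[m_i(D)]\le1/T$. The output distributions on $f_0$ and $g$ thus have expected total variation distance at most $2q/\sqrt T$. As in Lemma 1, $r\le\beta(T)+1/T+2q/\sqrt T$. Take $T=\lceil(3q/\epsilon)^2\rceil$ and apply Theorem 1. □

## 6 Cardinality and Linear Cost Constraints

By Theorem 1, to obtain an algorithm it suffices to rule out hiding families. We now use this to find explicit curves. Let $Q(r)$ be the least $q$ with $\rho^*(q)\ge r$, and define

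$$L(z)=-\frac{\ln(1-z)}z,\qquad r_0(z)=1-e^{-\alpha L(z)}=1-(1-z)^{\alpha/z}.$$

On $(0,2/3]$, we have $1\le L\le2$ and $1/2\le L'=O(1)$. In this section $n\to\infty$ with the other parameters fixed. Constants hidden in $O_\alpha,\Omega_\alpha,\Theta_\alpha$ depend only on $\alpha$.

**Constructing a Hiding Family.** The construction follows the pattern of Nemhauser and Wolsey [1978].

**Lemma 4.** *For the constraint $|X|\le k=\lfloor\delta n\rfloor$, with $0<\delta\le\alpha/2$ and $0<\theta\le\alpha/4$, there is a hiding family with*

$$\mathrm{OPT}(f_0)\le r_0(\delta)+O(\theta),\qquad\ln T=\Omega_\alpha\big(\theta\delta\ln(1+\theta/\delta)\,n\big).$$

*Proof.* Let $d=\delta+\theta$ if $\delta\le\alpha/4$, and $d=\delta$ otherwise. Put $\gamma=\alpha/d\ge2$ and $C=(1-\theta)^{-\gamma}$. For $x\in[0,1]$ and $y\ge0$, define

$$A=\max\Big\{1-\theta-d(x+y),\ 1-\frac{\theta+dy}{1-d},\ 0\Big\},\qquad D=\min\{1-x,A\},$$

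and $F(x,y)=1-CDA^{\gamma-1}$. This function is continuous and piecewise smooth, with $F(0,0)=0$ and $F(1,0)=1$. There are two regions.

- If $x\le\theta+d(x+y)$, then $D=A=(1-\theta-d(x+y))^+$, and $F_x=F_y=\alpha CA^{\gamma-1}$.
- Otherwise $A$ is the second term of the maximum and $D=1-x$. Here $F_x=CA^{\gamma-1}$ and $F_y=\frac{\alpha-d}{1-d}CDA^{\gamma-2}$.

Since $d\le\alpha/2$, we have $\frac{\alpha-d}{1-d}\in[\alpha^2,\alpha]$. Thus $F_x$ lies between $\alpha$ and 1 times $CA^{\gamma-1}$, and $F_y$ lies between $\alpha$ and 1 times $\alpha CDA^{\gamma-2}$. Both reference functions are nonincreasing in $x$ and $y$. Integrating along coordinate segments shows that, for each $k$-set $O$,

$$g(S)=F\big(|S\cap O|/k,\ |S\setminus O|/k\big)$$

belongs to $\mathcal C_\alpha$.

Take $O$ uniformly at random, and let $f_0(S)=1-C\big((1-\theta-d|S|/k)^+\big)^\gamma$. This is a concave nondecreasing function of $|S|$, and

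$$\mathrm{OPT}(f_0)=1-\exp\Big(-\frac{\alpha}{1-\theta}L\Big(\frac d{1-\theta}\Big)\Big)\le r_0(\delta)+O(\theta).$$

We have $g(S)=f_0(S)$ unless $|S\cap O|>\theta k+d|S|$. Moment generating functions for sampling without replacement are bounded by those for sampling with replacement [Hoeffding, 1963]. If $d=\delta+\theta$, the Chernoff bound with $\lambda=\ln(1+\theta/\delta)$ bounds the probability of this event by

$$\exp\big(\theta|S|-\lambda\theta k-\lambda d|S|\big)\le e^{-\lambda\theta k},$$

because $\lambda d\ge\theta$. If $\delta>\alpha/4$, Hoeffding's inequality gives $e^{-2\theta^2k^2/n}$. This suffices because $\theta\delta\ln(1+\theta/\delta)\le\theta^2$. □

**Ruling Out Hiding Families.** Given a hiding family, we build a good set for $f_0$ by a random process that is slightly biased toward $O$. The bias saves budget, because an item of $O$ that is already selected need not be bought again. It also carries so little information that the process is unlikely to meet a set where $g\ne f_0$.

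Truncate all functions in the family at 1. This preserves the level and does not increase $\mathrm{OPT}(f_0)$. Fix $a\in(0,1/2]$, $t\in(0,2]$ and $J>0$. Suppose that fixed disjoint sets $H,U$ satisfy $H\subseteq O\subseteq H\cup U$ always. Suppose also that each $v\in U$ has a cost $c_v\in[0,1]$ and a parameter $\omega_v\in[\frac1{8n},\frac18]$, such that always

$$\sum_{v\in O\cap U}a\ln(1+a/\omega_v)\le Jn.\tag{4}$$

The *guided process* draws $(O,g)$, starts from $S_0=H$, and makes $N=\lfloor2tn\rfloor$ steps. Let $p_v$ be the probability that $v\in O$ given the public history, and put $a_v=a\min\{1,p_v/\omega_v\}$. A step picks $v\in V$ uniformly. If $v\in U\setminus S_j$, it adds $v$ with probability

$$z_v=\tfrac12\big(p_v+a_v(\mathbf 1[v\in O]-p_v)\big).$$

Given only the history, this probability averages to $p_v/2$.

Write $s_j=c(S_j\cap U)$ and $x_j=c(S_j\cap U\cap O)$. The public history records the picked items and whether they were added. Every $\lceil\sqrt n\rceil$ steps, it also records an announcement of $\lfloor x_j\rfloor$. Let $y_j$ be the conditional mean of $x_j$ given the history. The *drift* of a process is its expected next increment given the history.

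**Lemma 5.** *In this setting, suppose that the level is $T\ge e^{9Jn}$.*

*(a) $\mathbb E[f_0(S_N)]\ge1-e^{-\alpha t}-o(1)$.*

*(b) The drift of $s_j$ is $m_j/(2n)$, where $m_j=\sum_{v\in U\setminus S_j}c_vp_v$. The drift of $y_j$ is at least*

$$\frac1{2n}\sum_{v\in U\setminus S_j}c_v\big((1-a)p_v^2+a(p_v-\omega_v/4)\big).\tag{5}$$

*With probability $1-o(1)$, both processes stay within $n^{0.8}$ of their accumulated drifts.*

*Proof.* (a) Let $\Lambda$ be the probability of the observed history given $(O,g)$, divided by its unconditional probability. We first bound $\ln\Lambda$.

Given $O$ and the past, a decision on $v$ contributes the binary divergence $\mathrm{KL}(z_v\|p_v/2)$ to $\ln\Lambda$ in expectation. If $v\notin O$, the $\chi^2$ bound gives at most $a^2p_v$. If $v\in O$, the symmetrized divergence gives at most

$$\Big(z_v-\frac{p_v}2\Big)\Big(\ln\frac{z_v}{p_v/2}+\ln\frac{1-p_v/2}{1-z_v}\Big)\le a\ln(1+a/\omega_v).$$

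Indeed, the first factor is at most $a/2$, and both ratios are at most $1+a/\omega_v$.

Since $\ln(1+a/\omega_v)\ge a$, Eq. (4) also implies $a^2\sum_{v\in U}p_v\le Jn$. Averaging over $v$, each step contributes at most $2J$ in conditional expectation. Each contribution has absolute value $O(\log n)$. By Chebyshev's inequality for martingales, the decisions contribute at most $8Jn+o(n)$ with probability $1-o(1)$.

Each announcement contributes a nonnegative amount with mean at most $\ln(n+1)$, and there are $O(\sqrt n)$ announcements. By Markov's inequality, they contribute $o(n)$ with probability $1-o(1)$. Hence $\Pr[\Lambda>e^{8.5Jn}]=o(1)$.

Let $E$ be the event that $g$ and $f_0$ differ on some $S_j$ or some $S_j\cup\{v\}$. If the history were independent of $(O,g)$, then $E$ would have probability at most $(N+1)(n+1)/T$. Changing measure gives

$$\Pr[E]\le o(1)+e^{8.5Jn}(N+1)(n+1)/T=o(1).$$

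Outside $E$, Eq. (1) applied to $g$ gives $\sum_{v\in O}f_0(v\mid S_j)\ge\alpha(1-f_0(S_j))$. Therefore

$$\mathbb E[f_0(S_{j+1})-f_0(S_j)]=\frac1{2n}\,\mathbb E\sum_{v\in O}f_0(v\mid S_j)\ge\frac\alpha{2n}\big(1-\mathbb E[f_0(S_j)]-\Pr[E]\big).$$

Iterating proves (a).

(b) The drift of $s_j$ is immediate. By the tower property, the drift of $y_j$ is

$$\frac1{2n}\sum_{v\in U\setminus S_j}c_vp_v\big(p_v+a_v(1-p_v)\big).$$

Eq. (5) follows from $a_v\le a$ and $\min\{p,p^2/\omega\}\ge p-\omega/4$.

The announcements ensure that $|y_j-x_j|=O(\sqrt n)$. So the martingale part of either process changes by $O(\sqrt n)$ between consecutive announcements, and its final variance is $O(n^{3/2})$. Doob's maximal inequality completes the proof. □

**The Anytime Curves.** It remains to check that the guided process stays within the budget.

**Theorem 3.** *Fix $\alpha\in(0,1]$, $\delta\in(0,\alpha/2]$ and $\epsilon\in(0,1-r_0(\delta)]$. For the constraint $|X|\le\lfloor\delta n\rfloor$ and all sufficiently large $n$,*

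$$\ln Q\big(r_0(\delta)+\epsilon\big)=\Theta_\alpha\big(\epsilon\delta\ln(1+\epsilon/\delta)\,n\big).$$

*Proof.* For the lower bound, apply Lemma 4 with $\theta$ a small constant multiple of $\alpha\epsilon$, so that $\beta(T)\le r_0(\delta)+\epsilon/2$. Lemma 1 then gives $Q+1\ge\epsilon T/2$.

For the upper bound, let $k=\lfloor\delta n\rfloor$ and $a=240\epsilon/\alpha$. If $a>1/2$, evaluating all $\binom nk\le(e/\delta)^{\delta n}$ sets of size $k$ meets the bound. Otherwise put

$$J=a\delta\ln(1+8a/\delta),\qquad T=\lceil e^{9Jn}\rceil,\qquad d=\delta+a/8,$$

and fix $t\in(0,L(d))$. Take any hiding family of level $T$, and enlarge each $O$ to size $k$. Run the guided process with $H=\emptyset$, $U=V$, $c_v=1$ and $\omega_v=\delta/8$. Then Eq. (4) holds and $m_j=k-y_j$.

Suppose that $s_j\le k$ and $y_j\le ds_j$. Then $m_j\ge7k/16$, and so

$$\sum_v\frac{\omega_v}4\le\frac{m_j}8,\qquad\sum_{v\notin S_j}p_v^2\ge\frac{m_j^2}{n-s_j}\ge m_j\Big(\delta-\frac a8-o(1)\Big).$$

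By Eq. (5), the ratio of the drift of $y_j$ to that of $s_j$ is at least

$$(1-a)(\delta-a/8)+7a/8-o(1)\ge\delta+a/4-o(1)\ge d.$$

Thus, while $s_j\le k$, the process $y_j-ds_j$ has nonnegative drift whenever it is nonpositive. Its jumps are $O(\sqrt n)$. On the event of Lemma 5(b), considering the last time it was nonnegative gives $y_j\ge ds_j-O(n^{0.8})$.

The drift of $s_j$ is therefore at most $(k-ds_j+O(n^{0.8}))/(2n)$. Solving this linear recurrence, up to the first time that $s_j$ exceeds $k$, gives

$$s_j\le\frac kd\big(1-e^{-dj/(2n)}\big)+O(n^{0.8}).$$

Since $t<L(d)$, the right side is below $k$ for all $j\le N$. Hence $|S_N|\le k$ with probability $1-o(1)$, and Lemma 5(a) gives $\mathrm{OPT}(f_0)\ge1-e^{-\alpha t}-o(1)$.

The error terms do not depend on the family. Letting $t$ approach $L(d)$ and using $r_0'\ge\alpha/(2e^2)$, we obtain

$$\beta(T)\ge r_0(d)-o(1)\ge r_0(\delta)+2\epsilon-o(1).$$

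Theorem 1 with accuracy $\epsilon/4$ finishes the proof. □

**Theorem 4.** *Fix $\alpha\in(0,1]$ and $\epsilon\in(0,e^{-\alpha}]$. For all sufficiently large $n$, the maximum of $\ln Q(1-e^{-\alpha}+\epsilon)$ over all positive linear costs and budgets is $\Theta_\alpha(\epsilon^2n)$.*

*Proof.* For $\delta=\alpha\epsilon/4$, we have $r_0(\delta)\le1-e^{-\alpha}+\epsilon/2$, since $L'\le2$ on $(0,1/2]$. Theorem 3 gives the lower bound.

For the upper bound, again let $a=240\epsilon/\alpha$. If $a>1/2$, evaluate all sets. Otherwise take a hiding family of level $T=\lceil e^{73a^2n}\rceil$. Conditioning on an event of probability $e^{-o(n)}$ lowers the level by at most a factor $e^{o(n)}$. We do this twice.

First, let $\ell=\lceil n^{0.9}\rceil$. Let $H$ consist of the $\ell$ most expensive items of $O$, with ties broken in a fixed order, or of all its items if there are fewer. Condition on the most likely value of $H$. If $|H|<\ell$, then $O=H$ always. Since the level exceeds 1, this forces $f_0(H)\ge1$, and we are done with this family. Otherwise scale costs so that the cheapest item of $H$ costs 1, and put $B'=B-c(H)$. We may replace $B'$ by $\min\{B',n\}$ and still have $c(O\setminus H)\le B'$.

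Second, split the items outside $H$ of cost at most 1 into $O(\log n)$ classes $V_i$. One class contains the items of cost at most $1/n$. In each other class, costs differ by at most a factor of 2. Condition on the most likely vector of counts $k_i=|O\cap V_i|$.

Let $U$ be the union of the classes with $k_i>0$, and put $\omega_v=k_i/(8|V_i|)$ for $v\in V_i$. Then Eq. (4) holds with $J=8a^2$, and the remaining level is at least $e^{9Jn}$. Moreover,

$$\sum_{v\in U}c_v\omega_v/4\le B'/16+1.$$

Run the guided process with $t=1+a/4$, and write $u=j/(2n)$. On the event of Lemma 5(b), Eq. (5) gives $y_j\ge as_j-aB'u/16-O(n^{0.8})$. Since $m_j\le B'-y_j$, the drift of $s_j$ is at most

$$\frac1{2n}\big(B'-as_j+aB'u/16+O(n^{0.8})\big).$$

The function $\chi(u)=u-au^2/4$ satisfies $\chi'\ge1-a\chi+au/16$ on $[0,t]$, and $\chi(t)<1$. Comparing the linear recurrences gives $s_j\le B'\chi(u)+O(n^{0.8})$. Hence $c(S_N)\le B+O(n^{0.8})$ with probability $1-o(1)$.

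To restore feasibility, order $H$ and consider each item's marginal gain under $f_0$ with respect to its predecessors. These gains sum to at most 1. Delete from $S_N$ the $O(n^{0.8})$ items of $H$ with the smallest gains. Each costs at least 1, so the result is feasible. Adding them back in order and using Definition 1 shows that the loss is $O(n^{0.8}/(\alpha\ell))=o(1)$.

By Lemma 5(a), uniformly over the costs and the family,

$$\mathrm{OPT}(f_0)\ge1-e^{-\alpha(1+a/4)}-o(1)\ge1-e^{-\alpha}+2\epsilon-o(1).$$

The same bound holds for $\beta(T)$, and Theorem 1 with accuracy $\epsilon/4$ completes the proof. □

## 7 Conclusion

For every known monotone cost, hiding families determine how many evaluations an approximation ratio requires, up to a polynomial factor and an arbitrarily small loss in the ratio. SBT attains this bound at every stage of its run. For cardinality and linear costs, the characterization gives the exponential price of beating the greedy threshold, up to constants in the exponent.

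These results concern evaluations only: SBT uses exponential computation and needs full knowledge of the feasible sets. It remains open which costs admit an efficient implementation, and what the exact constants in Theorems 3 and 4 are.
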